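# THE WAITING TIME OF SOLVABILITY VERIFICATION BY TIME-INVARIANT LINEAR FLOWS: A THRESHOLD AT RANK THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network flow of Zeng and Cao, each agent holds some columns of $A\in\mathbb R^{m\times q}$ and watches a signal that tends to zero exactly when $Ax=b$ is solvable. We ask how long the agent has to wait, and whether preprocessing of the local columns can shorten the wait. We fix a connected undirected network of at least two agents, normalize the data, and consider all finite-dimensional time-invariant linear flows without exponentially growing modes in which each agent's coefficients are arbitrary Borel functions of its own data. If $\min\{m,q\}\ge3$, every such verifier has worst-case waiting time $\Omega(\kappa^2\log(1/\varepsilon))$ for large condition number $\kappa$ and small tolerance $\varepsilon$, and the flow of Zeng and Cao attains this order. If $\min\{m,q\}=2$, then for every $\gamma>0$ there is a flow with waiting time $O(\kappa^\gamma\log(\kappa/\varepsilon))$, although Lipschitz coefficients cannot improve on $\kappa^2$. The constants depend on the flow, the network and the dimensions.

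*Keywords:* multi-agent network, linear algebraic equation, solvability verification, local preconditioning, lower bound, snowflake embedding

*Classification:* 15A06, 93D20, 68W15, 44A12

## 1. INTRODUCTION

When the data of a linear equation $Ax=b$ are spread over a network, a common way to solve it is to let each agent run a linear system whose coefficients are computed from its own data. Many discrete-time and continuous-time solvers have this form on a fixed graph (see [10, 12] and the monograph [15]).

Zeng and Cao [18] considered agents that hold columns of $A$, and required that every agent also learn whether the equation is solvable. In their flow, agent $i$ has a variable $z_i(t)$ that tends to zero if and only if an exact solution exists. This test refers to the limit $t\to\infty$. A solvable equation can be arbitrarily close to an unsolvable one, and then $z_i(t)$ stays away from zero for a long time. How long must an agent wait? Can the agents shorten the wait by computing something better from their own columns?

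The existing lower bounds do not answer the second question, because they restrict the access to the data. Let $\kappa$ be the condition number of $A$. Arjevani and Shamir [1] showed that stationary linear iterations cannot accelerate without knowing the strong convexity parameter, which for least squares means order $\kappa^2$. Their coefficients may depend on side information but not on the matrix. Yarmoshik et al. [17] treated column-partitioned constraints in a linear span model, and Dereziński, Epperly and Meyer [5] treated all matrix–vector algorithms. These two works allow adaptive methods and give bounds of order $\kappa$ in large dimension. An agent, however, knows its columns completely and may apply any function to them. Even the use of local projectors can change the rate drastically [14].

The purpose of this paper is to find the best dependence on $\kappa$ among all *local linear flows*. These are finite-dimensional time-invariant linear network systems whose coefficients are Borel functions of the local data. We assume normalized data and no exponentially growing modes, and put $d=\min\{m,q\}$ for $A\in\mathbb R^{m\times q}$. Our contributions are the following.

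1) If $d\ge3$, every verifier in this class needs time $c\kappa^2\log(1/\varepsilon)$ on some solvable instance, for large $\kappa$ and small $\varepsilon$ (Theorem 4.2). Neither extra states, nor longer messages, nor discontinuous preprocessing changes the exponent.

2) The flow of [18] needs time at most $C\kappa^2\log(1/\varepsilon)$ (Theorem 4.4). For $d\ge3$ it is therefore optimal in the whole class, up to a factor independent of $\kappa$ and $\varepsilon$.

3) If $d=2$, every positive exponent is attainable by a flow that keeps all the convergence properties proved in [18] (Theorem 4.5). Exponent zero is impossible, and an exponent below two requires coefficients that are not Lipschitz (Theorem 4.6).

The threshold has a geometric cause. In rank two, the matrix degenerates when directions *coincide*, and the agents can magnify small angles by Assouad's embedding [2]. In rank three, it can degenerate when a point *lies on a line*. We show that a nonnegative function of finite rank that vanishes on such incidences must vanish to second order somewhere, however irregular its factors are.

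For smooth matrix families, the restrictions that stability puts on perturbed eigenvalues are classical [4]. The difficulty here is that no smoothness is assumed. We recover it by a bootstrap in the spirit of Járai's theory of functional equations [7], driven by the smoothing of the Radon transform [11]. Lafforgue [9] used a similar smoothing to obtain regularity of matrix coefficients. A parallel contrast between equality and point–line incidence was proved for randomized communication complexity by Göös et al. [6].

Section 2 collects the tools. Section 3 defines the class of flows and transforms the waiting time into an algebraic quantity. Section 4 proves the theorems, Section 5 works out an example, and Section 6 concludes.

## 2. MATHEMATICAL PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the standard unit vectors, $A^+$ for the pseudoinverse, and $\sigma(A)$ for the smallest nonzero singular value. The condition number is $\kappa(A)=\|A\|/\sigma(A)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the graph, the dimensions and the flow, but not on the instance, the time, $\kappa$ or $\varepsilon$. We write $f\asymp g$ if $cg\le f\le Cg$.

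A subset of an open set is *residual* if its complement there is meagre. We use the following known facts.

- **(F1)** A Borel map $\mathbb R^k\to\mathbb R^N$ is continuous when restricted to some residual set [8, Theorem 8.38].
- **(F2)** If $Z\subset\mathbb R^k\times\mathbb R$ is meagre, then $\{s:(a,s)\in Z\}$ is meagre for a residual set of $a$ [8, Theorem 8.41]. Preimages of meagre sets under continuous open maps are meagre.
- **(F3)** For $r>0$, the continuous functions in the Sobolev space $H^r_{\rm loc}$ form an algebra [3, Corollary 2.86]. In the plane, $H^4_{\rm loc}\subset C^2$.
- **(F4)** For each $k$ and $\alpha\in(0,1)$, there is a map $\Phi$ from $\mathbb R^k$ to some Euclidean space with $\|\Phi(\xi)-\Phi(\xi')\|\asymp\|\xi-\xi'\|^\alpha$ [2].

For $p,\ell\in\mathbb R^2$ define
$$\delta(p,\ell)=p_2+\ell_2-p_1\ell_1 .$$
We regard $p$ as a point and $\ell$ as the line $\{p:\delta(p,\ell)=0\}$. A pair with $\delta=0$ is a *flag*. Since $\delta$ is symmetric, points and lines can be exchanged in every argument.

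A *window* is a product $\mathcal P\times\mathcal L$, where $\mathcal P$ and $\mathcal L$ are residual in open sets $U,V\subset\mathbb R^2$ and $U\times V$ contains a flag. The projections from the manifold of flags to $p$ and to $\ell$ are open. By (F2), every window therefore contains flags, and every relative neighborhood of such a flag contains a window. Since a window is dense in $U\times V$, each of its flags is a limit of its pairs with $\delta>0$, and also of its pairs with $\delta<0$. For the same reason, the values of $\delta$ on a window are dense in an interval around zero.

A *kernel* on a window is a function $K(p,\ell)=\phi(p)^{\rm T}\psi(\ell)$, where $\phi:\mathcal P\to\mathbb R^N$ and $\psi:\mathcal L\to\mathbb R^N$ are continuous and $N$ is finite. Sums and products of kernels are kernels.

The next lemma is standard [11, Section II.5]. We prove it in our coordinates.

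**Lemma 2.1.** Let $f\in H^r(\mathbb R^2)$, $r\ge0$, be continuous with compact support. Then
$$\mathcal Rf(\ell)=\int f(s,s\ell_1-\ell_2)\,{\rm d}s$$
is continuous and belongs to $H^{r+1/2}_{\rm loc}$.

*Proof.* Continuity is clear. With $\tilde f(s,\tau)=\int f(s,t)e^{{\rm i}\tau t}{\rm d}t$, we have, in the sense of distributions,
$$\mathcal Rf(\ell)=\frac1{2\pi}\iint\tilde f(s,\tau)e^{{\rm i}\tau(\ell_2-s\ell_1)}\,{\rm d}s\,{\rm d}\tau .$$
The part with $|\tau|\le1$ is smooth. The Fourier transform of the other part is a constant multiple of $|\tau|^{-1}\tilde f(-\xi/\tau,\tau)$ on $|\tau|>1$, and it is supported in $|\xi|\le C|\tau|$. The squared $H^{r+1/2}$ norm of this part is thus at most $C\iint|\tau|^{2r}|\tilde f(s,\tau)|^2{\rm d}s\,{\rm d}\tau<\infty$. □

## 3. PROBLEM FORMULATION

### 3.1. Local linear flows

Fix a connected undirected weighted graph on $n\ge2$ agents, with Laplacian $L_n$ and neighbor sets $\mathcal N_i$. Agent $i$ knows $A_i\in\mathbb R^{m\times q_i}$, $q_i\ge1$, and $b_i\in\mathbb R^m$. Put
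$$A=[A_1,\dots,A_n]\in\mathbb R^{m\times q},\qquad b=\sum_ib_i,\qquad d=\min\{m,q\}.$$
An instance is *admissible* if all columns have unit norm and all $\|b_i\|\le1$. Rescaling nonzero columns is a local operation and does not change the least squares residual $r^*=AA^+b-b$. For admissible instances, $1\le\|A\|\le\sqrt q$, so $\kappa(A)\asymp1/\sigma(A)$.

**Definition 3.1.** A *local linear flow* is a system
$$\dot w_i=F_iw_i+\sum_{j\in\mathcal N_i}G_{ij}H_{ji}w_j+f_i,\quad w_i(0)=w_i^0,\quad x_i=X_iw_i,\quad z_i=Z_iw_i, \tag{1}$$
where the coefficients $F_i,G_{ij},H_{ij},f_i,w_i^0,X_i,Z_i$ of agent $i$ have fixed finite sizes and are Borel functions of $(A_i,b_i)$. It is a *verifier* if, on every admissible instance,

- **(V1)** its system matrix has no eigenvalue with positive real part;
- **(V2)** for each $i$, $z_i(t)\to0$ if and only if $Ax=b$ is solvable.

It is a *convergent solver* if, on every admissible instance and from every initial state, $w(t)$ converges, $x(t)$ tends to a least squares solution, and $z_i(t)\to r^*$ for all $i$.

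Here $H_{ji}w_j$ is the message from $j$ to $i$. The design may use the whole graph, and no bound is imposed on the gains. Every convergent solver is a verifier.

The *waiting time* $T(\kappa,\varepsilon)$ of a verifier is the infimum of all $T\ge0$ such that $\|z_i(t)\|\le\varepsilon$ for all $t\ge T$, all $i$, and all solvable admissible instances with $\kappa(A)\le\kappa$. After this time, a signal larger than $\varepsilon$ shows that an equation with condition number at most $\kappa$ is unsolvable.

Let $L=L_n\otimes I_m$, $\bar A={\rm diag}\{A_1,\dots,A_n\}$ and $\bar b={\rm col}(b_1,\dots,b_n)$. With
$$u={\rm col}(x,y),\qquad B=[\bar A,\,-L],\qquad R=L+\bar A\bar A^{\rm T},$$
the flow of Zeng and Cao reads
$$\begin{aligned}\dot u&=-B^{\rm T}\lambda, &\dot z&=-z-Lz-L\mu+\tfrac1n\lambda,\\ \dot\lambda&=Bu-\bar b-\tfrac1nz-R\lambda, &\dot\mu&=Lz .\end{aligned}\tag{2}$$
By [18, Theorem 4.4], it is a convergent solver.

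### 3.2. Problem transformation

Append to (1) a state that is identically equal to one. The flow becomes $\dot w=Mw$, $z_1=Zw$, with $M\in\mathbb R^{N\times N}$. This only adds the eigenvalue zero. The next lemma bounds the decay of $z_1$ by one polynomial in the entries of $M$.

**Lemma 3.2.** Let a metric space $\Omega$ parametrize admissible instances so that the coefficients of a verifier are continuous on $\Omega$. Suppose that the set $\Omega_0$ of unsolvable instances is nonempty. Then there are a polynomial $K$ in the entries of $M$ and a neighborhood $\Omega'$ of some $\omega\in\Omega_0$ such that $K\ge0$ on $\Omega$, $K=0$ on $\Omega_0$, and
$$\sup_{t\ge T}\|z_1(t)\|\ge c\,e^{-CKT}\qquad\text{on }\Omega'\text{, for all }T\ge0. \tag{3}$$

*Proof.* The eigenvalues of $S=M\otimes I+I\otimes M$ are the pairwise sums of those of $M$. By (V1) they lie in the closed left half-plane. Hence $\det(sI-S)=\sum_jk_js^j$ has nonnegative coefficients, and so does each of its monic real factors.

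Let $\nu\ge1$ be the least multiplicity of the root $s=0$ over $\Omega_0$, attained at $\omega$. Put $K=k_{\nu-1}$. Then $K\ge0$ on $\Omega$ and $K=0$ on $\Omega_0$. Near $\omega$, factor $\det(sI-S)=g(s)h(s)$, where the monic real polynomial $g$ contains the $\nu$ roots near zero and $h(0)\ge c$. By nonnegativity of the coefficients,
$$K\ge g_{\nu-1}h(0)\ge c\sum_{g(s)=0}|{\rm Re}\,s| . \tag{4}$$

Choose $\beta>0$ so that every eigenvalue of $M(\omega)$ off the imaginary axis has real part below $-2\beta$. Near $\omega$, call an eigenvalue of $M$ *slow* if it is close to an imaginary eigenvalue of $M(\omega)$. For a slow $\zeta$, the number $2{\rm Re}\,\zeta=\zeta+\bar\zeta$ is a root of $g$. Thus (4) gives $|{\rm Re}\,\zeta|\le C_1K$.

The spectral projector $\Pi$ of the slow eigenvalues is continuous near $\omega$. A contour integral gives $\|e^{Mt}(I-\Pi)\|\le Ce^{-\beta t}$ uniformly there. Put $\hat z(t)=Ze^{Mt}\Pi w^0$. At $\omega$, $z_1(t)$ does not tend to zero, so $\hat z(t_0)\ne0$ for some $t_0\ge0$. By continuity, $\|\hat z(t_0)\|\ge c$ near $\omega$.

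We now use a recurrence, as in Turán's method [13]. By the Cayley–Hamilton theorem,
$$\prod_{\zeta\text{ slow}}\big(I-e^{-\zeta T}e^{MT}\big)\Pi=0,$$
with eigenvalues repeated according to multiplicity. Expanding the product expresses $\hat z(t_0)$ through the values $\hat z(t_0+jT)$, $j\ge1$. Hence
$$\|\hat z(t_0)\|\le(1+e^{C_1KT})^N\sup_{t\ge T}\|\hat z(t)\|,$$
and therefore
$$\sup_{t\ge T}\|z_1(t)\|\ge c\,e^{-NC_1KT}-Ce^{-\beta T}.$$
Shrink the neighborhood so that $NC_1K\le\beta/2$. Then (3) holds for all $T$ above a constant. It extends to smaller $T$, with a smaller $c$, because its left side is nonincreasing in $T$. □

**Remark 3.3.** Suppose that a solvable instance in $\Omega'$ has $\kappa(A)\le\kappa$ and $K\le\Lambda$, where $\Lambda>0$. Then (3) gives, for all $\varepsilon$ below a constant,
$$T(\kappa,\varepsilon)\ge c\,\Lambda^{-1}\log(1/\varepsilon). \tag{5}$$
It remains to determine how fast $K$ must vanish near the unsolvable instances.

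## 4. WAITING TIMES OF DISTRIBUTED ALGORITHMS

### 4.1. The lower bound from rank three on

The following rigidity property is the main step.

**Lemma 4.1.** Let $K$ be a kernel that vanishes at all flags of a window.

1) On some smaller window, $K=\delta K_1+O(\delta^2)$ with a bounded kernel $K_1$.

2) If $K\ge0$, then $K=O(\delta^2)$ on some smaller window.

*Proof.* 1) Write $K=\phi^{\rm T}\psi$. Whenever we shrink the window, we denote it again by $\mathcal P\times\mathcal L\subset U\times V$.

A *carrier of* $\phi$ is a continuous map $P$ from a set $D$, with $\mathcal P\subset D\subset U$, to the positive semidefinite matrices, such that
$$\phi(p)\in{\rm range}\,P(p)\ \text{ for }p\in\mathcal P,\qquad P(p)\psi(\ell)=0\ \text{ for all flags in }D\times\mathcal L .$$
Carriers of $\psi$ are defined symmetrically. Given $P$, put
$$\mathcal K(\ell)=\bigcap_{p\in D\cap\ell}\ker P(p).$$
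This space contains $\psi(\ell)$ if $\ell\in\mathcal L$. For every $\ell$, it is orthogonal to $\phi(p)$ for all $p\in\mathcal P\cap\ell$. Hence a continuous positive semidefinite map $Q$ with ${\rm range}\,Q(\ell)=\mathcal K(\ell)$ is a carrier of $\psi$ on any smaller window whose lines lie in the domain of $Q$. We apply this observation repeatedly, exchanging points and lines each time.

*Step 1: a carrier with open domain.* Start with $P=\phi\phi^{\rm T}$ and $D=\mathcal P$. Let $V_0$ be the open set of lines in $V$ that meet $U$, and let
$$D^*=\{\ell\in V_0: D\cap\ell\text{ is dense in }U\cap\ell\}.$$
Applying (F2) to the map $(\ell,s)\mapsto(s,s\ell_1-\ell_2)$ shows that $D^*$ is residual in $V_0$. Moreover,

$(*)$ for *every* point $p$, the set $D^*$ is dense among the lines of $V_0$ through $p$.

Indeed, $(\tau,s)\mapsto(s,p_2+\tau(s-p_1))$ is a homeomorphism off $s=p_1$. By (F2), the line through $p$ with slope $\tau$ meets $U\setminus D$ in a meagre set for a residual set of $\tau$.

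If $\ell^k\to\ell$ in $D^*$, then each $p\in D\cap\ell$ is a limit of points of $D\cap\ell^k$. The space $\mathcal K(\ell)^\perp$ has a basis of vectors $P(p)v$ with $p\in D\cap\ell$. So this basis is a limit of vectors in $\mathcal K(\ell^k)^\perp$. It follows that the part of $D^*$ where $\dim\mathcal K^\perp$ is maximal equals $D^*\cap V_1$ for a nonempty open $V_1\subset V_0$, and that the orthogonal projector $Q$ onto $\mathcal K$ is continuous on this part. Thus $Q$ is a carrier of $\psi$, with domain $D^*\cap V_1$, on the window $\mathcal P\times(\mathcal L\cap D^*\cap V_1)$.

Repeat the preceding paragraph for $Q$, with points and lines exchanged. By $(*)$, the analogue of $D^*$ now consists of all points of $U$ that lie on a line of $V_1$. This set is open. We obtain a carrier of $\phi$ with open domain. Being continuous, it belongs to $H^0_{\rm loc}$.

*Step 2: gaining half a derivative.* Let $P\in H^r_{\rm loc}$ be a carrier of $\phi$ with open domain $U$. Choose a smooth $\chi\ge0$ with compact support in $U$ that is positive at the point of some flag in $U\times V$. Restrict $P$ to $D=\{\chi>0\}$ and put $S=\mathcal R(\chi P)$.

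By Lemma 2.1, $S$ is continuous and belongs to $H^{r+1/2}_{\rm loc}$. Since $P$ is continuous and positive semidefinite, $\ker S(\ell)=\mathcal K(\ell)$. Among the lines of $V$ that meet $D$, those where $S$ has maximal rank $k$ form a nonempty open set $V_1$. On $V_1$, define
$$Q=\sum_{j=0}^k(-1)^j\pi_{k-j}(S)S^j=\prod_{j=1}^k(s_jI-S).$$
Here $s_1,\dots,s_k$ are the positive eigenvalues of $S$, and $\pi_j(S)$ is the $j$th elementary symmetric function of all its eigenvalues.

The product shows that $Q$ is $\pi_k(S)>0$ times the orthogonal projector onto $\ker S$. The sum is a polynomial in the entries of $S$, so $Q\in H^{r+1/2}_{\rm loc}$ by (F3). Hence $Q$ is a carrier of $\psi$ with open domain on the window $(\mathcal P\cap D)\times(\mathcal L\cap V_1)$.

After eight applications of this step we have a carrier of $\phi$ in $H^4_{\rm loc}\subset C^2$. Dividing by the last factor $\pi_k(S)$, which is also $C^2$, gives a $C^2$ carrier $P$ with open domain whose values are orthogonal projectors.

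*Step 3: Taylor expansion.* Put $p'=(p_1,p_2-\delta)$, so that $p'\in\ell$. Shrink the window around one of its flags so that $\phi$ and $\psi$ are bounded and $p,p'$ lie in a fixed closed disc in the domain of $P$. We have $P(p)\phi(p)=\phi(p)$ and $P(p')\psi(\ell)=0$. Therefore
$$K=\psi(\ell)^{\rm T}\big(P(p)-P(p')\big)\phi(p)=\delta\,\psi(\ell)^{\rm T}\frac{\partial P}{\partial p_2}(p)\,\phi(p)+O(\delta^2).$$
The coefficient of $\delta$ is a bounded kernel.

2) Divide the expansion in 1) by $\delta$ and approach a flag from both sides. Since $K\ge0$, the kernel $K_1$ vanishes at all flags of the window. Part 1), applied to $K_1$, gives $K_1=O(\delta)$ on a smaller window. □

**Theorem 4.2.** Let $d\ge3$. For every verifier there are $c,\kappa_0,\varepsilon_0>0$ such that
$$T(\kappa,\varepsilon)\ge c\,\kappa^2\log(1/\varepsilon)\qquad\text{for all }\kappa\ge\kappa_0,\ 0<\varepsilon\le\varepsilon_0 .$$

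*Proof.* Number the agents so that $q_1$ is smallest. Then the other agents hold at least two columns in total. For $p,\ell$ in the unit disc, let
$$g=e_1+p_1e_2+p_2e_3,\qquad g'=e_1-\ell_2e_3,\qquad g''=e_2+\ell_1e_3 .$$
Give $g$ to agent 1, and place $g'$ and $g''$ among the other agents. Put $e_4,\dots,e_d$ in free positions. Fill any remaining positions with $g$ at agent 1 and with $g'$ elsewhere. Normalize the columns, and set $b_1=e_3$ and $b_i=0$ for $i>1$.

We have $g-g'-p_1g''=\delta e_3$. If $\delta\ne0$, the equation is therefore solvable. In this case $A$ has rank $d$ and a $d\times d$ minor of size $\asymp|\delta|$, so $\kappa(A)\le C_0/|\delta|$. If $\delta=0$, the vector $\ell_2e_1-\ell_1e_2+e_3$ is orthogonal to all columns but not to $b$, so the equation is unsolvable.

The coefficients of agent 1 are Borel functions of $p$, and those of the other agents are Borel functions of $\ell$. By (F1), they are all continuous on some window $\Omega$, and there the entries of $M$ are kernels. The polynomial $K$ of Lemma 3.2 is thus a nonnegative kernel that vanishes at all flags.

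Apply Lemma 4.1 to a window inside $\Omega'$. On a smaller window, $K\le C\delta^2$. For every sufficiently large $\kappa$, this window contains a pair with $C_0/\kappa\le\delta\le2C_0/\kappa$. The corresponding instance is solvable, with $\kappa(A)\le\kappa$ and $K\le C\kappa^{-2}$. Now (5) completes the proof. □

**Remark 4.3.** The proof has two immediate extensions.

1) It applies to solvers without a verification signal. The residual $Ax(t)-b$ is a linear function of the augmented state with kernel coefficients, and it cannot tend to zero at a flag. So it can replace $z_1$. Here (V1) is needed only on solvable instances, since it passes to the flags of the window by continuity.

2) It applies to time-invariant iterations $w(t+1)=Mw(t)$ with spectral radius at most one. In Lemma 3.2, take $S=M\otimes M-I$, replace $2{\rm Re}\,\zeta$ by $|\zeta|^2-1$, and use integer times.

### 4.2. The flow of Zeng and Cao attains the bound

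The state of (2) may have to travel a distance of order $\kappa$. An estimate of the state alone would therefore lose a factor $\kappa$. We avoid this loss by working with the velocity and the residual.

**Theorem 4.4.** On every admissible instance, the flow (2) satisfies
$$\|z_i(t)-r^*\|+\|Ax(t)-b-r^*\|\le C(1+\|w(0)\|)\,e^{-ct/\kappa(A)^2}$$
for all $i$ and $t\ge0$. In particular, from the zero initial state, $T(\kappa,\varepsilon)\le C\kappa^2\log(1/\varepsilon)$ for $\varepsilon\le1/2$.

*Proof.* Write $\sigma=\sigma(A)$. We first show that
$$\sigma(B)\ge c\sigma. \tag{6}$$
Since $\ker B^{\rm T}=1_n\otimes\ker A^{\rm T}$, every $\eta\in{\rm range}\,B$ has the form $1_n\otimes\eta_0+\eta_1$ with $\eta_0\in{\rm range}\,A$ and $\eta_1\in{\rm range}\,L$. We have $\|\eta_1\|\le C\|L\eta\|$ and $\sigma\|\eta_0\|\le\|\bar A^{\rm T}\eta\|+C\|\eta_1\|$. These inequalities give (6).

Subtract the limit of the trajectory, and keep the same letters for the deviations. They solve (2) with $\bar b=0$. Also $\mu\in{\rm range}\,L$, because $\dot\mu\in{\rm range}\,L$ and $\mu\to0$. Put $\rho=Bu$. Then $v=(z,\lambda,\mu,\rho)$ solves the closed system
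$$\dot z=-z-Lz-L\mu+\tfrac1n\lambda,\quad\dot\lambda=\rho-\tfrac1nz-R\lambda,\quad\dot\mu=Lz,\quad\dot\rho=-BB^{\rm T}\lambda. \tag{7}$$

Consider any solution of (7) with $\mu\in{\rm range}\,L$. If $z=0$ and $L\lambda=0$ on an interval, then $\lambda/n=L\mu$ lies in both $\ker L$ and ${\rm range}\,L$. This forces $\lambda=\mu=\rho=0$. The admissible matrices form a compact set, so uniformly in $A$,
$$\int_t^{t+1}\big(\|z\|^2+\lambda^{\rm T}L\lambda\big)\ge c\int_t^{t+1}\|v\|^2 .$$

We apply this inequality to $\dot v$, which also solves (7). The function $Y=\|\dot w\|^2$ satisfies $\dot Y=-2(\|\dot z\|^2+\dot z^{\rm T}L\dot z+\dot\lambda^{\rm T}R\dot\lambda)$. Hence
$$c\int_t^{t+1}\|\dot v\|^2\le Y(t)-Y(t+1). \tag{8}$$
Since $\dot u\in{\rm range}\,B^{\rm T}$, (6) gives $\|\dot v\|^2\ge c\sigma^2Y$. As $Y$ is nonincreasing, we obtain
$$Y(t+1)\le Y(t)/(1+c\sigma^2). \tag{9}$$

Next we estimate $\rho$. Put $\beta=\|B^{\rm T}\lambda\|$, so that $\|L\lambda\|+\|R\lambda\|\le C\beta$. Let $J$ be the orthogonal projector onto $\ker L$. From (7), $J\dot z=-Jz+J\lambda/n$ and $Lz=\dot\mu$. It follows that $z=\lambda/n+O(\beta+\|\dot v\|)$, and then that
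$$\rho=\lambda/n^2+O(\beta+\|\dot v\|).$$
This has two consequences:
$$\rho^{\rm T}\dot\rho\le-\frac{\beta^2}{2n^2}+C\|\dot v\|^2,\qquad c\sigma\|\rho\|\le\|B^{\rm T}\rho\|\le C(\beta+\|\dot v\|).$$
Together they give $\frac{\rm d}{{\rm d}t}\|\rho\|^2\le-c\sigma^2\|\rho\|^2+C\|\dot v\|^2$. By (8), for $0\le s\le1$,
$$\|\rho(t+s)\|^2\le e^{-c\sigma^2s}\|\rho(t)\|^2+C_0\big(Y(t)-Y(t+1)\big).$$
Let $W=\|\rho\|^2+(C_0+1)Y$. The last inequality and (9) give $W(t+1)\le(1-c\sigma^2)W(t)$ and $W(t+s)\le2W(t)$. Thus $W(t)\le Ce^{-c\sigma^2t}W(0)$.

At the limiting equilibrium, $Bu^*=\bar b+\frac1n1_n\otimes r^*$, which is bounded uniformly in $A$. So $W(0)\le C(1+\|w(0)\|)^2$, where $w(0)$ is the original initial state. Finally, the deviation of $z$ is $n(\rho-\dot\lambda-R\lambda)$, and that of $Ax$ is $(1_n^{\rm T}\otimes I_m)\rho$. Both are $O(W^{1/2})$. □

### 4.3. Rank two

**Theorem 4.5.** Let $d=2$ and $\gamma>0$. There is a convergent solver with continuous coefficients such that, on every admissible instance,
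$$\|z_i(t)-r^*\|+\|x(t)-x(\infty)\|\le C(1+\|w(0)\|)\,\kappa(A)^C\,e^{-ct/\kappa(A)^\gamma}.$$
In particular, from the zero initial state, $T(\kappa,\varepsilon)\le C\kappa^\gamma\log(\kappa/\varepsilon)$ for $\varepsilon\le1/2$.

*Proof.* Call a function of the data *separable* if it is a finite sum of products $\prod_ig_i(A_i,b_i)$ with continuous factors. Choose an integer $k\ge2$ with $4/(k+1)\le\gamma$.

*Step 1: separable quantities.* Let $a_1,\dots,a_q$ be the columns of $A$, and let $\sigma_1\ge\sigma_2$ be its two largest singular values. Then $\sigma_1^2+\sigma_2^2=q$. Put
$$\Delta=\sum_{j<l}\big(1-(a_j^{\rm T}a_l)^2\big)=\sigma_1^2\sigma_2^2,\qquad v=(qI-A^{\rm T}A)A^{\rm T}b .$$
If ${\rm rank}\,A=2$, then $\Delta\asymp\kappa(A)^{-2}$, and the singular value decomposition gives $v=\Delta A^+b$. If ${\rm rank}\,A=1$, then $\Delta=0$, $v=0$ and $A^+=A^{\rm T}/q$.

Take $\Phi$ from (F4), with $\alpha=1/(k+1)$, on the space of $m\times m$ matrices with the Frobenius norm. Since $\|a_ja_j^{\rm T}-a_la_l^{\rm T}\|_F^2=2(1-(a_j^{\rm T}a_l)^2)$, we have
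$$\Theta:=\sum_{j<l}\|\Phi(a_ja_j^{\rm T})-\Phi(a_la_l^{\rm T})\|^2\asymp\Delta^{1/(k+1)} .$$
The quantities $\Delta$, $v$ and $\Theta$ are separable.

For a constant $\theta>0$, define the separable $k\times k$ matrix $\Gamma$ by
$$(\Gamma u)_1=\theta\Delta u_k,\qquad(\Gamma u)_j=(j-1)\Theta^2u_j-\Theta u_{j-1},\quad 2\le j\le k .$$
In rank two,
$$\det(\Theta^2\zeta I+\Gamma)=\Theta^{2k}\Big(\zeta(\zeta+1)\cdots(\zeta+k-1)+\theta\,\frac{\Delta}{\Theta^{k+1}}\Big),\qquad\frac{\Delta}{\Theta^{k+1}}\asymp1 .$$
Fix $\theta$ small, independently of the instance. The simple roots $0,-1,\dots,1-k$ then remain real, and the root at zero moves to the left by at least a constant. So the eigenvalues of $\Gamma$ lie in $[c\Theta^2,k\Theta^2]$. In rank one, $\Gamma=0$.

*Step 2: relays.* Suppose that agent 1 holds a state $u$, and let $y$ be an affine function of $u$ with separable coefficients. Fix a walk $1=i_1,i_2,\dots,i_h=i$ in the graph that visits every agent. For each product term in each entry of $y$, introduce the chain
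$$\dot\xi_r=-\xi_r+g^{(r)}\xi_{r-1},\qquad r=1,\dots,h .$$
The state $\xi_r$ is stored by agent $i_r$, and $\xi_0$ is the relevant entry of $u$ or the constant one. The gain $g^{(r)}$ is the factor of agent $i_r$ at the first visit, and one at later visits.

Agent $i$ adds the last states of the chains belonging to each entry. Call the result $\mathcal F_i[y]$. It equals $y$ passed through the filter $(s+1)^{-h}$, plus a free response of size $O(\|w(0)\|e^{-t/2})$. All these equations have the form (1).

*Step 3: the flow.* Agent 1 stores $u=(u_1,\dots,u_k)$ with $u_j\in\mathbb R^q$. Put $\hat x=u_k+A^{\rm T}(b-Au_k)/q$, and let $\hat x_i$ be its $i$th block. For a constant $\eta>0$, the flow is
$$\dot u=\eta\,\mathcal F_1\big[\theta\,e_1\otimes v-(\Gamma\otimes I_q)u\big],\qquad x_i=\mathcal F_i[\hat x_i],\qquad z_i=\mathcal F_i[A\hat x-b]. \tag{10}$$

Suppose that ${\rm rank}\,A=2$. Let $M_0$ be the system matrix of (10), of size $N$. All eigenvalues of its relay block equal $-1$. By a Schur complement, every other eigenvalue of $M_0$ solves
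$$s(s+1)^h+\eta\mu=0$$
for an eigenvalue $\mu$ of $\Gamma$, where $h$ is the length of the chains in $\mathcal F_1$. Fix $\eta$ small, independently of the instance. Then one root is real and at most $-\eta\mu$, and the others have real part at most $-1/2$. So all eigenvalues of $M_0$ have real part at most $-c\Theta^2$.

The matrix $M_0$ is bounded uniformly in the instance. Its Schur triangular form therefore gives
$$\|e^{M_0t}\|\le C(1+t)^Ne^{-c\Theta^2t},\qquad\|M_0^{-1}\|\le C\Theta^{-2N}.$$
At the unique equilibrium, $\Delta u_k=v$. Hence $x=u_k=A^+b$ and $z_i=r^*$ there. The claimed estimate follows from $\Theta^2\asymp\kappa(A)^{-4/(k+1)}$.

Suppose that ${\rm rank}\,A=1$. Then $\Gamma=0$ and $v=0$, so $\dot u$ consists of the free response alone. Thus $u$ converges exponentially with uniform constants, and so do all relay states. The limit of $x$ is $A^+b+(I-A^+A)u_k(\infty)$. This is a least squares solution, and $z_i\to r^*$. □

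The construction uses nonsmooth coefficients, and its size depends on $\gamma$. Both features are unavoidable.

**Theorem 4.6.** Let $d=2$, and consider a verifier with $J$ scalar coefficients in total. For all sufficiently large $\kappa$ and small $\varepsilon$,
$$T(\kappa,\varepsilon)\ge c\,\kappa^{2/J}\log(1/\varepsilon).$$
If the coefficients are Lipschitz functions of the local data, then $T(\kappa,\varepsilon)\ge c\,\kappa^2\log(1/\varepsilon)$.

*Proof.* For $\alpha,\alpha'\in(0,1)$, let every column of agent 1 be the normalization of $e_1+\alpha e_2$, and every other column that of $e_1+\alpha'e_2$. Set $b_1=e_2$ and $b_i=0$ for $i>1$. The instance is solvable exactly when $\alpha\ne\alpha'$, and then $\kappa(A)\le C_0/|\alpha-\alpha'|$.

Let $\chi(\alpha)\in\mathbb R^J$ list all coefficients when $\alpha'=\alpha$. By (F1), $\chi$ is continuous on a residual set $E$. Apply Lemma 3.2 to $E\times E$. There is an interval $I$ such that $\chi$ is bounded on $E'=E\cap I$ and $E'\times E'\subset\Omega'$.

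We can write $K(\alpha,\alpha')=\phi(\alpha)^{\rm T}\psi(\alpha')$, where $\phi$ and $\psi$ are polynomials in $\chi$. Since $K$ is nonnegative and vanishes on the diagonal, on $E'\times E'$ we have
$$\begin{aligned}K(\alpha,\alpha')&\le K(\alpha,\alpha')+K(\alpha',\alpha)\\&=-\big(\phi(\alpha)-\phi(\alpha')\big)^{\rm T}\big(\psi(\alpha)-\psi(\alpha')\big)\le C\|\chi(\alpha)-\chi(\alpha')\|^2 .\end{aligned}$$
In the Lipschitz case, choose $|\alpha-\alpha'|$ between $C_0/\kappa$ and $2C_0/\kappa$ and use (5). In general, $E'$ contains at least $c\kappa$ points at mutual distance at least $C_0/\kappa$. By the pigeonhole principle, two of them satisfy $\|\chi(\alpha)-\chi(\alpha')\|\le C\kappa^{-1/J}$. Again (5) applies. □

## 5. EXAMPLE

Let two agents be joined by an edge of weight one, with
$$A_1=(\cos\vartheta,\ \sin\vartheta)^{\rm T},\qquad A_2=(\cos\vartheta,\ -\sin\vartheta)^{\rm T},\qquad b_1=b_2=e_2/2 .$$
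For small $\vartheta>0$, the equation is solvable and $\kappa(A)=\cot\vartheta$. For $\vartheta=0$, it is unsolvable.

The flow (2) leaves invariant the subspace on which $x_2=-x_1$ and each vector variable of agent 2 is ${\rm diag}\{-1,1\}$ times that of agent 1. Eliminating the auxiliary variables on this subspace gives the characteristic equation
$$s+\frac{s(1+s)\cos^2\vartheta}{s^2+2s+4+\dfrac{s^2}{4(s^2+3s+4)}}+\frac{4(1+s)^2\sin^2\vartheta}{(2s+1)^2}=0 .$$
By the implicit function theorem, it has a root $s=-\frac{16}5\vartheta^2+O(\vartheta^4)$.

For the flow (10), $\Delta=\sin^22\vartheta$, and the slowest decay rate has order $\vartheta^{4/(k+1)}$. This is $\vartheta$ for $k=3$ and $\vartheta^{1/2}$ for $k=7$. If the problem is enlarged to three rows and three columns, Theorem 4.2 shows that no verifier achieves such an improvement on all instances.

## 6. CONCLUSIONS

We determined the optimal exponent of the condition number in the waiting time of solvability verification by stable local linear flows. For $\min\{m,q\}\ge3$ the exponent is two, and the flow of Zeng and Cao attains it. For $\min\{m,q\}=2$ the infimum is zero and is not attained.

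The lower bounds concern the settling of linear output signals. They do not cover time-varying or nonlinear dynamics, gains tuned with global spectral information, or nonlinear post-processing of trajectories as in [16]. From rank three on, a better worst-case exponent requires leaving the class of Definition 3.1 in some such way. The rank-two construction shows that the exponent can be lowered, but we make no claim that its size or constants are practical. The best exponent attainable in rank two with a prescribed number of states remains open.
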